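# How Many States Must Backward Policy Evaluation Encounter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many distinct states an algorithm must encounter to evaluate a policy when costs are sparse and a supergraph of the transitions is known. Existing average-case bounds are linear in the horizon $L=1/(1-\alpha)$. For a random high-cost state, constant accuracy and constant average degree, we show that the optimal number for evaluating $J\le L$ states is $J^{1/3}L^{2/3}$, up to logarithmic factors. In particular, the largest value costs $L^{2/3}$. The whole value function costs $L$ on average, although about $\sqrt L$ states suffice with probability $0.99$.

## 1 Introduction

Many reinforcement learning methods repeatedly estimate the long-run cost of a fixed policy. On a state space $\mathcal S=\{1,\dots,S\}$, the policy induces a transition matrix $Q$ and a cost vector $c\in[0,1]^S$. For a discount factor $\alpha\in(0,1)$, the quantity of interest is
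$$v=(1-\alpha)(I-\alpha Q)^{-1}c .$$
In *empirical policy evaluation* (EPE), $c$ is known and the rows of $Q$ can be sampled. Vial and Subramanian (2020) also give the agent a *supergraph*: a directed graph, of average degree $\bar d$, containing every edge $(s,s')$ with $Q(s,s')>0$.

Their algorithm `Backward-EPE` estimates a row from $n$ samples when it first encounters the corresponding state, and never resamples it. Its sample complexity is therefore $n|U|$, where $U$ is the *encountered set*. The dependence of $n$ on the horizon $L=1/(1-\alpha)$ is now well understood (Li et al., 2020; Zurek and Chen, 2026). We ask about the other factor: how must $|U|$ grow with $L$? This factor measures how much of the environment has to be inspected at all. It is also the number of nodes queried in the local estimation of personalized PageRank.

We keep the convention that an algorithm must be accurate for *every* $Q$ and $c$, while $|U|$ is averaged over a random cost vector. Throughout, this vector satisfies
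$$C\in[0,1]^S,\qquad \mathbb E\,C(s)\le H/S\quad\forall s\in\mathcal S \tag{1}$$
for some $H\ge1$. The main example is $C=e_t$ for a uniformly random *target* $t$, where $H=1$.

Both standard approaches pay linearly for the horizon. The forward approach simulates trajectories of length about $L$, each of which may encounter $L$ states. The backward approach pushes residuals from high-cost states to their in-neighbors, and attains $l_\infty$ error $O(\varepsilon)$ with
$$\mathbb E|U|\le H\bar dL/\varepsilon \tag{2}$$
(Vial and Subramanian, 2020, extending Lofgren and Goel, 2013). The bidirectional bound of Lofgren et al. (2016) retains the factor $L$. The optimality results of Wang et al. (2024) and Bertram et al. (2025) treat $\alpha$ as a constant. We know of no bound for general chains that is independent of $S$ and sublinear in $L$.

Our contributions are as follows, where we suppress logarithms and take $\varepsilon,H,\bar d$ constant. In Section 2, we devise `Certified-EPE`. Given a budget $B$, it encounters $\sqrt{BL}$ states on average and either estimates all of $v$ or reports failure, the latter with probability $1/B$. In Section 3, we use it to evaluate any $J$ requested states while encountering $J^{1/3}L^{2/3}$ states. We then prove a matching lower bound for every $J\le L$. The case $J=1$ gives the exponent $2/3$ for estimating $\|v\|_\infty$ when $C=e_t$. The case $J=L$ shows that no algorithm improves the power of $L$ in (2) for the whole value function. These results concern distinct states; we claim no improvement in total samples or running time.

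**Commonly-used notation:** $N_{in}(W)$ is the set of supergraph in-neighbors of $W\subset\mathcal S$, and $\mathrm{vol}(W)=\sum_{s\in W}(1+d_{in}(s))$, where $d_{in}$ is in-degree. Under $\mathbb P_x$, $(X_j)$ is the chain $Q$ started at $x$, and $\zeta$ is an independent lifetime with $\mathbb P(\zeta=j)=(1-\alpha)\alpha^j$. We call $X_0,\dots,X_\zeta$ a *walk*, so that $v(x)=\mathbb E_xc(X_\zeta)$. Its *range* is $\mathcal R=|\{X_0,\dots,X_\zeta\}|$, and $\mathbb E_x\mathcal R\le L$. We take $\varepsilon,\delta\in(0,1)$ and write $\iota=\log(6L^2/\delta)$. Implied constants are absolute unless stated otherwise.

## 2 Certified empirical policy evaluation

We assume that encountering a state reveals its row, and we say the row is *read*. This only strengthens lower bounds. For upper bounds, we follow Vial and Subramanian (2020) and run the algorithm on an empirical matrix $\tilde Q$ whose rows are generated when first needed. This matrix respects the supergraph, and its value function satisfies $\|\tilde v-v\|_\infty\le L\|(\tilde Q-Q)v\|_\infty$. By Hoeffding's inequality, taking $n\ge L^2\varepsilon^{-2}\log(2S/\delta)$ adds at most $\varepsilon$ to the error and $\delta$ to its probability.

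The factor $L$ in (2) is a real feature of pushing. Suppose $L\ge2$ is an integer, and a central state has $L$ in-neighbors and moves uniformly to one of $L$ absorbing states. Pushes at an absorbing target deposit residual at least $\alpha(1-\varepsilon)$ on the center. For $\varepsilon\le1/4$, the center is then pushed and all its in-neighbors are encountered, although its value is below $1/L$.

On the other hand, typical values are determined by walks of small range. Indeed,
$$\mathbb E_x[\mathcal R\,c(X_\zeta)]=\sum_y\mathbb P_x(y\text{ is visited})\,v(y)\le\|v\|_1,$$
and $\mathbb E\|v\|_1\le H$ under (1). The difficulty is to recognize that the instance at hand is typical, since unread rows might return the chain to the explored region many times.

Our tool is a *probe*. It draws a cap $\Lambda$ with $\mathbb P(\Lambda\ge u)=\min\{1,B/u\}$, runs a walk, and abandons the walk once more than $\Lambda$ distinct states have been visited. Probes from $x$ give unbiased estimates of
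$$k(x)=\mathbb P_x(\mathcal R\le\Lambda),\qquad p(x)=\mathbb E_x[c(X_\zeta);\,\mathcal R\le\Lambda].$$
We explore backward through $x$ only if $p(x)/k(x)$ is of order $\varepsilon$ or more. This ratio averages $c$ against a distribution that does not depend on $c$, so few states qualify on average.

The states where exploration stops are of two kinds. From a *heavy* state, probes often finish, and they finish at low cost. From a *light* state, probes rarely finish. For light states we run a few longer walks and check that they collect little value by returning to the explored region.

> **Algorithm 1:** `Certified-EPE`
>
> **Input:** row access to $Q$; $c$; $\alpha$; supergraph in-neighbors; $\varepsilon,\delta$; budget $B\in[1,\varepsilon L]$.
>
> 1. Set $\gamma=\varepsilon/2000$, $\rho=\sqrt{B/(\varepsilon L)}$ and $T=\lceil\rho L\rceil$. Replace each entry of $c$ that is at most $\varepsilon/2$ by $0$. Let $W$ be the support of $c$.
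> 2. While $\mathrm{vol}(W)\le B$ and some $x\in N_{in}(W)\setminus W$ is untested, test $x$ as follows.
>    - Compute empirical means $\hat k,\hat p$ from $\lceil2\iota/(\gamma\rho)\rceil$ probes.
>    - If $\hat p\ge\gamma(\hat k+2\rho)$, add $x$ to $W$.
>    - Otherwise, label $x$ heavy if $\hat k\ge2\rho$ and light if not.
> 3. If $\mathrm{vol}(W)>B$, return FAIL.
> 4. Read the rows of $W\cup N_{in}(W)$. Solve $w=(1-\alpha)c+\alpha Qw$ on $W$, with $w=0$ elsewhere. Put $r(x)=\alpha Q(x,\cdot)w$ for $x\notin W$.
> 5. From each light state, sample $\lceil32\iota\rceil$ copies of
> $$Y=\sum_{j\le\min\{\zeta,T-1\}}r(X_j)\,1(X_j\text{ is light}).$$
> If, for some light state, more than $3/8$ of the copies exceed $120\gamma\rho$, return FAIL.
> 6. Return $w$.

To see why Step 5 usually succeeds, we need to know that light states usually have very small values. This is the purpose of the next lemma. Its quantity $\Phi_u$ controls all starting states at once, yet has expectation at most $H$.

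**Lemma 1.** *For $u\ge1$, let $\Phi_u=\sum_y\mathbb E_y[c(X_\zeta)\mid\mathcal R\le u]$. Then for every $x$,*
$$\mathbb E_x[\mathcal R\,c(X_\zeta);\,\mathcal R\le u]\le\Phi_u\,\mathbb P_x(\mathcal R\le2u).$$
*Consequently, for every integer $h\ge1$,*
$$v(x)\le p(x)+\frac{4k(x)}B\sum_{j=1}^h\Phi_{2^jB}+\frac L{2^hB}. \tag{3}$$

*Proof.* See Appendix B.

**Theorem 2.** *For every $Q$ and $c$, the probability that `Certified-EPE` returns a vector $w$ with $\|w-v\|_\infty>\varepsilon$ is at most $\delta$. For every $Q$ and every $C$ satisfying (1),*
$$\mathbb P(\mathrm{FAIL})=O\!\left(\frac{H\bar d\,\iota}{\varepsilon B}\right),\qquad \mathbb E|U|=O\!\left(\frac{H\bar d\,\iota^2}{\varepsilon}\sqrt{\frac{BL}{\varepsilon}}\right).$$

*Proof.* See Appendix C.

Failure is reported, so it can be followed by a slower method. With a logarithmic budget and backward pushing as the fallback, we obtain the following.

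**Corollary 3.** *Let $\varepsilon,\delta,H,\bar d$ be constants. There is an algorithm that has $l_\infty$ error at most $\varepsilon$ with probability at least $1-\delta$ on every input, and that under (1) encounters $O(\sqrt L\log^{5/2}L)$ states with probability at least $0.99$, as $L\to\infty$.*

*Proof.* See Appendix D.

By comparison, pushing encounters at least $L$ states for almost half of the targets in the example above.

## 3 Selective empirical policy evaluation

Often only a few values are wanted. For example, when $c=e_t$ we have $\|v\|_\infty=v(t)$, so one value decides whether any high-value state exists. Suppose then that the input includes a set $\mathcal J$ of at most $J$ requested states. This set may depend arbitrarily on $Q$ and on the cost vector.

> **Algorithm 2:** `Selective-EPE`
>
> 1. Set $B=J^{2/3}L^{1/3}/\varepsilon$. If $B>\varepsilon L$, run `Backward-EPE` with exact rows and threshold $\varepsilon$, and return its output.
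> 2. Otherwise, run `Certified-EPE` and return its output unless it fails.
> 3. If it fails, average $c(X_\zeta)$ over $\lceil\iota/\varepsilon^2\rceil$ walks from each requested state.

The budget balances the cost $\sqrt{BL}$ of certification against the expected cost $JL/B$ of the fallback.

**Theorem 4.** *On every input, `Selective-EPE` estimates all requested values to within $\varepsilon$ with probability at least $1-2\delta$. Under (1),*
$$\mathbb E|U|=O\!\left(H\bar d\,\varepsilon^{-2}\iota^2\,J^{1/3}L^{2/3}\right).$$

*Proof.* See Appendix D.

Both exponents are optimal, even for algorithms that know the entire supergraph and may read rows in any order.

**Theorem 5.** *For every sufficiently large $L$ and every integer $J\ge1$, there is a supergraph with $\bar d\le5$ and $\log S=O(\log^3L)$ for which the following holds. Suppose an algorithm estimates all requested values to within $1/10$ with probability at least $2/3$, for every compatible $Q$, every $c=e_t$ and every request of size at most $J$. Then there are a matrix $Q$ and requests $(\mathcal J_t)_{t\in\mathcal S}$ such that, for uniformly random $t$,*
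$$\mathbb E|U|=\Omega\!\left(\frac{\min\{J,L\}^{1/3}L^{2/3}}{\log^2L}\right).$$
*For $J=1$, the bound also holds for algorithms that only estimate $\|v\|_\infty$.*

*Proof.* See Appendix E.

We describe the idea for $J=1$, with $M\approx L^{1/3}$. About one target in $M$ is hard. Behind a hard target lie $M$ branches, any of which might conceal a route that keeps returning to it. A branch can be dismissed by finding a competing target downstream of it. However, this takes a search through $M$ corridors of $M$ states each, so dismissing every branch costs $M^3\approx L$. Looking for the return route directly also costs about $L$. The average cost is therefore $L/M$.

For a uniformly random target, $\varepsilon=1/10$ and $\bar d\le5$, Theorems 4 and 5 together with (2) give the following rates, up to powers of $\log L$.

| Task | Earlier upper bound | Optimal $\mathbb E\lvert U\rvert$ |
|---|---|---|
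| One requested value, or $\lVert v\rVert_\infty$ | $L$ | $L^{2/3}$ |
| $J\le L$ requested values | $L$ | $J^{1/3}L^{2/3}$ |
| All values | $L$ | $L$ |

Corollary 3 shows that the linear rate in the last row is caused by a small fraction of the targets.

## 4 Future directions

We have determined the exponents of $L$ and $J$, but not the optimal joint dependence on $\varepsilon$, $H$ and $\bar d$. We also do not know whether the exponent $1/2$ in Corollary 3 is optimal.

The instances of Theorem 5 have quasi-polynomially many states. They rule out improving the exponents at the price of a factor $\mathrm{polylog}(S)$, but leave open the regime $S=\mathrm{poly}(L)$.

Finally, a probe may spend many steps among rows it has already read. It would be useful to know whether the same rates are attainable in running time.

## Appendix A. Existing estimators and borrowed ideas

With exact rows, `Backward-EPE` is the push algorithm of Andersen et al. (2008), started from a general cost vector. At threshold $\varepsilon$, it always has $l_\infty$ error at most $\varepsilon$, and under (1) it satisfies (2). We use only these two facts about it. Averaging a probability distribution over the target, as we do for $p/k$ and $\Phi_u$, is the argument of Lofgren and Goel (2013).

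On undirected graphs, conservation of mass confines suitable PageRank algorithms to a region whose volume does not depend on the horizon (Fountoulakis et al., 2019). Work on horizon dependence there concerns running time (Martínez-Rubio et al., 2023). For general chains, Lee et al. (2013) estimate a stationary probability from truncated return walks, with an accuracy that depends on mixing properties.

A random cap with a harmonic tail is used by Chazelle et al. (2005) to count connected components. The passage from a median to a mean in Appendix C is a version of the argument of Khas'minskii (1959). Lemma 6 is the construction of Margulis (1982). The erasure argument in Lemma 7 is in the spirit of percolation bounds for broadcasting on trees (Evans et al., 2000).

## Appendix B. Proof of Lemma 1

Let $G_y$ be the event that the walk visits $y$, and has seen at most $u$ distinct states by its first visit. From that visit onward, it is a fresh walk from $y$. Put $\phi(y)=\mathbb E_y[c(X_\zeta)\mid\mathcal R\le u]$. Then
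$$\begin{aligned}
\mathbb E_x[c(X_\zeta);\,y\text{ is visited},\ \mathcal R\le u]
&\le\mathbb P_x(G_y)\,\mathbb E_y[c(X_\zeta);\,\mathcal R\le u]\\
&=\phi(y)\,\mathbb P_x(G_y)\,\mathbb P_y(\mathcal R\le u)\\
&\le\phi(y)\,\mathbb P_x(\mathcal R\le2u).
\end{aligned}$$
The last step holds because concatenating two paths of range at most $u$ gives range at most $2u$. Summing over $y$ proves the first claim.

For $u\ge B$, we have $k(x)\ge\frac B{2u}\mathbb P_x(\mathcal R\le2u)$. Hence
$$\mathbb E_x[c(X_\zeta);\,u/2<\mathcal R\le u]\le\frac2u\,\Phi_u\,\mathbb P_x(\mathcal R\le2u)\le\frac{4\Phi_uk(x)}B .$$
Sum this over $u=2B,4B,\dots,2^hB$. Walks with $\mathcal R\le B$ contribute at most $p(x)$ to $v(x)$, since $\Lambda\ge B$. Walks with $\mathcal R>2^hB$ contribute at most $L/(2^hB)$, by Markov's inequality. This proves (3). ∎

## Appendix C. Proof of Theorem 2

Step 1 changes $v$ by at most $\varepsilon/2$ and preserves (1). Below, $c$, $v$, $p$ and $\Phi_u$ refer to the truncated cost, which vanishes outside $W$.

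### C.1 A good event

Every tested state belongs to $N_{in}(W)$ at the time of the last test, when $\mathrm{vol}(W)\le B$. So there are at most $B\le L$ tests. Let $\mathcal G$ be the event that:

- each estimate $\hat\mu\in\{\hat k,\hat p\}$ and its mean $\mu$ satisfy $\hat\mu\le2\mu+\gamma\rho$ and $\mu\le2\hat\mu+\gamma\rho$;
- each empirical fraction in Step 5 is within $1/8$ of its mean.

Each estimate uses fresh walks. By Appendix F, it violates its condition with conditional probability at most $2e^{-\iota}=\delta/(3L^2)$. Thus $\mathbb P(\mathcal G^c)\le\delta/L$.

On $\mathcal G$, a state added to $W$ has $2p\ge\gamma(\hat k+\rho)\ge\gamma k/2$. A tested state that is not added has $p\le2\gamma\hat k+5\gamma\rho$, and a heavy state has $k\ge\hat k/4$. Therefore,
$$\begin{array}{ll}
\text{added:}& p\ge\gamma k/4,\\
\text{heavy:}& k\ge\rho/2\ \text{ and }\ p\le18\gamma k,\\
\text{light:}& k\le5\rho\ \text{ and }\ p\le9\gamma\rho.
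\end{array}\tag{4}$$

### C.2 Two decompositions

Suppose Step 4 is reached, so that $|W|\le B$. Let $m=\max_{x\notin W}v(x)$, with empty maxima equal to $0$. We have $w(x)=\mathbb E_x[c(X_\zeta);\,X_0,\dots,X_\zeta\in W]$. Stopping at the first visit outside $W$ gives
$$0\le v-w\le m. \tag{5}$$

Our first decomposition is
$$v(x)\le2p(x)+(1-k(x))\,m\qquad\forall x\notin W. \tag{6}$$
To prove it, let $\tau$ be the first time at which the chain is outside $W$ and has visited more than $\Lambda$ distinct states. Then
$$v(x)\le\mathbb E_x[c(X_\zeta);\,\zeta<\tau]+m\,\mathbb P_x(\tau\le\zeta).$$
Since $\mathcal R\le\Lambda$ implies $\zeta<\tau$, the last probability is at most $1-k(x)$. If $\zeta<\tau$, the walk had seen at most $\Lambda$ states at its last visit outside $W$, so $\mathcal R\le\Lambda+|W|\le2\Lambda$. As $\mathbb P(2\Lambda\ge u)\le2\mathbb P(\Lambda\ge u)$, the first term is at most $2p(x)$. This proves (6).

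Next, let $\sigma$ be a stopping time of the chain such that $X_\sigma\notin W$ whenever $\sigma<\infty$. With the convention $\alpha^\infty=0$, for $x\notin W$ we have
$$v(x)=\mathbb E_x\sum_{j<\sigma}\alpha^jr(X_j)1(X_j\notin W)+\mathbb E_x[\alpha^\sigma v(X_\sigma)]. \tag{7}$$
The second term is $\mathbb E_x[c(X_\zeta);\sigma\le\zeta]$. To obtain the first, split $\{\zeta<\sigma\}$ according to the last time $j\le\zeta$ with $X_j\notin W$. Because $\sigma$ cannot occur inside $W$, the $j$-th part is
$$\{j<\sigma,\ j\le\zeta,\ X_j\notin W,\ X_{j+1},\dots,X_\zeta\in W\}.$$
The Markov property at time $j$, together with $c(X_j)=0$, gives the $j$-th summand of (7).

### C.3 Accuracy

Assume $\mathcal G$ holds and the algorithm returns $w$. By (5), it suffices to prove $m\le\varepsilon/2$. We may assume $m>72\gamma$. Then (4) and (6) show that every heavy $x$ satisfies
$$v(x)\le m-k(x)(m-36\gamma)\le(1-\rho/4)\,m. \tag{8}$$

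Put $\theta=120\gamma\rho$, and let $y$ be the maximum of $\mathbb E_xY$ over light $x$. Since Step 5 was passed, $\mathbb P_x(Y>\theta)\le1/2$ for all light $x$. Consider the first time that the partial sum defining $Y$ exceeds $\theta$. The earlier terms sum to at most $\theta$. The walk is then at a light state, so the terms from that time onward have conditional mean at most $y$. Hence $y\le\theta+y/2$, that is, $y\le2\theta$. By stopping at the first light state, we get $\mathbb E_xY\le2\theta$ for every $x$.

Apply (7) with $\sigma$ the first time $j$ at which either $X_j$ is heavy, or $j\ge T$ and $X_j\notin W$. The function $r$ is supported on heavy and light states, so the first term of (7) is at most $\mathbb E_xY$. The second is at most $(1-\rho/4)m$, by (8) and the inequality $\alpha^T\le e^{-\rho}\le1-\rho/2$. Maximizing over $x\notin W$ gives $m\le2\theta+(1-\rho/4)m$. Thus $m\le960\gamma<\varepsilon/2$.

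### C.4 Probability of failure

Let $W^*$ be the union of the support of $c$ and $\{x:p(x)\ge\gamma k(x)/4\}$. By (4), $W\subset W^*$ on $\mathcal G$. The number $k(x)>0$ does not depend on the cost, and $\mathbb E\,p(x)\le k(x)H/S$. Markov's inequality gives
$$\mathbb E\,\mathrm{vol}(W^*)\le H(1+\bar d)\left(\frac2\varepsilon+\frac4\gamma\right)=O(H\bar d/\varepsilon), \tag{9}$$
where we used $\bar d\ge1$.

Take $h=\lceil\log_2(2000L^2)\rceil$ and $\Phi=\sum_{j=1}^h\Phi_{2^jB}$. Then $\mathbb E\Phi\le hH=O(H\iota)$. Since $1\le B\le\varepsilon L$, we have $\gamma\rho\ge1/(2000L)\ge L/(2^hB)$.

Suppose $\mathcal G$ holds, $\mathrm{vol}(W^*)\le B$ and $\Phi\le\gamma B$. Then Step 3 is passed. For light $x$, apply (7) with $\sigma=\infty$, followed by (3) and (4):
$$\mathbb E_xY\le v(x)\le9\gamma\rho+20\gamma\rho+\gamma\rho=\theta/4 .$$
So $\mathbb P_x(Y>\theta)\le1/4$, and Step 5 is passed as well. Consequently,
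$$\mathbb P(\mathrm{FAIL})\le\frac\delta L+\frac{\mathbb E\,\mathrm{vol}(W^*)}B+\frac{\mathbb E\Phi}{\gamma B}=O\!\left(\frac{H\bar d\,\iota}{\varepsilon B}\right).$$

### C.5 Encountered states

A probe reads at most $\min\{\mathcal R,\Lambda\}$ rows. For $u\ge1$, we have $\mathbb E\min\{u,\Lambda\}\le B(1+\log u)$. By Jensen's inequality, a probe therefore reads at most $B(1+\log L)\le B\iota$ rows in expectation.

Since $B/(\varepsilon\rho)=\rho L\ge1$, each test has conditional expected cost $O(\iota^2\rho L)$. Each check of a light state costs $O(\iota\rho L)$.

The number of tests, the number of checks and the number of rows read in Step 4 are each at most $B$. On $\mathcal G$, each is also at most $\mathrm{vol}(W^*)$. By (9) and $B\,\mathbb P(\mathcal G^c)\le1$, their expectations are $O(H\bar d/\varepsilon)$. Substituting $\rho L=\sqrt{BL/\varepsilon}$ completes the proof. ∎

## Appendix D. Proofs of Corollary 3 and Theorem 4

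For the corollary, choose $B=O(\log L)$ large enough that $\mathbb P(\mathrm{FAIL})\le0.005$. This budget is admissible for large $L$. By Theorem 2 and Markov's inequality, `Certified-EPE` reads $O(\sqrt L\log^{5/2}L)$ rows with probability at least $0.995$. On failure, run `Backward-EPE` with exact rows. ∎

For the theorem, first suppose $B>\varepsilon L$. Then $L<J^{1/3}L^{2/3}/\varepsilon$, and (2) gives the claim.

Otherwise, $J\le L$. By Hoeffding's inequality and a union bound, Step 3 errs with probability at most $2Je^{-2\iota}\le\delta$. With Theorem 2, this proves accuracy. When it is run, Step 3 has expected cost $O(JL\iota/\varepsilon^2)$. Hence
$$\mathbb E|U|=O\!\left(\frac{H\bar d\,\iota^2}\varepsilon\left(\sqrt{\frac{BL}\varepsilon}+\frac{JL}{\varepsilon^2B}\right)\right).$$
Both terms in the inner parentheses equal $J^{1/3}L^{2/3}/\varepsilon$. ∎

## Appendix E. Proof of Theorem 5

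Let $D$ be the largest integer with $D2^D\le L/1000$, and put $K=2^{D-1}$. Then $D=\Theta(\log L)$ and $K=\Theta(L/\log L)$. Smaller requests only make the problem easier, so we replace $J$ by $\min\{J,\lfloor K/1000\rfloor\}$. It now suffices to prove $\mathbb E|U|=\Omega(J^{1/3}K^{2/3}/D)$. Set
$$M=\lceil(K/J)^{1/3}\rceil,\qquad \ell=4JM,\qquad q=\lfloor JK/500\rfloor,$$
and note that $\ell\le K$.

We construct a random instance $Q$ and a modification $Q'$ with different values. We then show that $q$ reads are unlikely to find a row on which they differ.

### E.1 The supergraph

A *cover* of a multigraph with $n$ sheets replaces each vertex by $n$ copies and each edge by a perfect matching.

**Lemma 6.** *A multigraph with $m\ge2$ edges has a cover with $m^{O(g)}$ sheets and girth greater than $g$.*

*Proof.* The matrix $a=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose $b$ freely generate a free group (Sanov's theorem). So do the matrices $a^iba^{-i}$ for $1\le i\le m$. A nonempty reduced word of length at most $g$ in these is a nonidentity integer matrix with entries of size $m^{O(g)}$. All such words remain nonidentity modulo a suitable $z=m^{O(g)}$.

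Index the sheets by $SL_2(\mathbb Z/z\mathbb Z)$ and orient the edges. Over edge $i$, match sheet $x$ with sheet $xa^iba^{-i}$. A cycle of length at most $g$ would give such a word equal to the identity. ∎

The construction has three components.

**Blocks.** Take the multigraph on $\{0,\dots,D\}$ with two edges between consecutive integers. A block is a cover of it with girth greater than $4D$, directed toward layer $0$. Each layer has $N=D^{O(D)}$ states. States in layer $D$ are *inputs*, and states in layer $0$ are *outputs*.

**Corridors.** A corridor consists of two directed paths of $\ell$ states each, called lanes $0$ and $1$.

Apply Lemma 6 to the complete bipartite graph with parts of sizes $\ell$ and $N$. This gives a bipartite graph $\Gamma$ of girth greater than $4D+5$, with degrees $N$ on one side and $\ell$ on the other. Place a block at each vertex on the first side and a corridor at each vertex on the second. Identify the $N$ outputs of a block with its $N$ edges in $\Gamma$. Let $V$ be the resulting set of states.

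**The depot.** The depot $Z$ is a directed cycle of length $K|V|$. Give each $u\in V$ its own *relay* $\psi(u)\in Z$, with consecutive relays $K$ steps apart.

The state space consists of $Z$ and $|Z|^2$ copies of $V$, all using the same relays. The supergraph contains:

- the block edges, the lane edges and a loop at each lane state;
- edges from each output to the first states of both lanes of its corridor;
- edges in both directions between each $u$ and $\psi(u)$;
- all of $Z\times Z$.

Thus $\bar d\le5$ and $\log S=O(D^2\log D)$.

### E.2 The random instance

A block state other than an output moves to each of its two children with probability $1/2$. Depot states advance along the cycle. Lane states advance along their lane, and the last one advances to its relay. The outputs, and one exceptional state in each corridor, are determined by the following independent choices.

- Each corridor $p$ has a uniform bit $\xi_p$ and a uniform position $I_p\in\{1,\dots,\ell\}$. The state at position $I_p$ of lane $\xi_p$ is a *trap*. It stays in place with probability $\alpha$ and advances otherwise.
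- Each block $b$ has a uniform bit $\xi_b$, and is *sharp* or *scrambled* with probability $1/2$ each.
- Given these types, each output $e=(b,p)$ has an independent bit $\eta_e$. Its mean is $1/M$ if $b$ is sharp and $1/2$ otherwise. The output moves to lane $\xi_b\oplus\xi_p\oplus\eta_e$ of $p$.

Fix a corridor $p_0$, and let the target $t$ be its trap. Call an output $e=(b,p_0)$ *special* if $b$ is sharp and $\xi_b=\eta_e=1$. A special output enters the lane of $t$. The number of special outputs is binomial with integer mean $\ell/(4M)=J$. Its median is then also $J$, so it is at least $J$ with probability at least $1/2$.

Condition on $\xi_{p_0}$, on $I_{p_0}$, on the types and bits of the blocks adjacent to $p_0$, and on the bits of the edges at $p_0$. Assume there are at least $J$ special outputs. Choose $J$ of them, $o_1,\dots,o_J$, and let $s_i$ be a fixed parent of $o_i$. The request is $\{s_1,\dots,s_J\}$. The other child of $s_i$ leads to a different corridor, and no path under $Q$ leaves the depot. Therefore,
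$$v(t)=\frac1{1+\alpha}\le0.51,\qquad v(s_i)\le\frac{\alpha}{2}\,v(t)\le\frac14. \tag{10}$$

Let $E_0$ be the set of all other outputs of these $J$ blocks. An output $e\in E_0$ enters the lane containing a trap exactly when $\eta_e=1$.

### E.3 Competing traps are hard to find

Fix the algorithm's internal randomness, and stop it after $q$ reads. We give it extra information. Reading position $i$ of either lane of $p$ reveals whether $I_p=i$. If so, it also reveals $\xi_p$, and we call $p$ *opened*.

**Lemma 7.** *The expected number of $e\in E_0$ such that $\eta_e=1$ and the corridor of $e$ is opened is at most $5q/(\ell M)$.*

*Proof.* While fewer than $\ell/2$ positions of an unopened corridor $p\ne p_0$ have been tried, a read opens it with conditional probability at most $2/\ell$. At most $2q/\ell$ corridors receive $\ell/2$ or more reads. So at most $4q/\ell$ corridors other than $p_0$ are opened in expectation.

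For $e\in E_0$, consider the subtree of $\Gamma$ of depth $2D$ that is rooted at the corridor of $e$ and leads away from $p_0$. By the girth condition, these are disjoint trees. Their leaves are corridors. At any time, define the following from the leaves upward.

- A corridor is *anchored* if it is a leaf, or is opened, or has a read edge to a child block that is sharp and touched.
- A block is *touched* if it has a read edge to an anchored child corridor.

We first describe a symmetry. Suppose $p$ is not anchored, and let $f$ be its parent edge. Let $\mathcal C$ consist of $p$ and the vertices reached from it by descending along read edges without entering a scrambled block. Then $\mathcal C$ contains no leaf and no opened corridor.

Flip $\xi$ on $\mathcal C$. Flip $\eta$ on $f$ and on the read edges from $\mathcal C$ down to scrambled blocks. This preserves every answer received so far, and all flipped bits other than $\eta_f$ are uniform. Thus, given the positions and types, the likelihood of the transcript does not depend on $\eta_f$.

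Apply this to the root below $e\in E_0$. As long as the root is not anchored, $\eta_e$ has conditional mean $1/M$. Whether the next read anchors the root is determined by the transcript, the positions and the types. Summing over the time at which this happens gives
$$\mathbb P(\text{root anchored},\ \eta_e=1)=\mathbb P(\text{root anchored})/M. \tag{11}$$

Now let $b$ be an untouched block in one of the trees, and condition on the positions and on the types of all other blocks. We can flip $\eta$ on any one child edge of $b$ without changing the likelihood. This is immediate if the edge is unread, and follows from the symmetry if it is read. We can also flip $\xi_b$ together with $\eta$ on all edges at $b$.

Hence the likelihood does not depend on any of the bits $\eta$ at $b$, and so does not depend on the type of $b$. Whether the next read touches $b$ does not depend on that type either. As in (11),
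$$\mathbb P(b\text{ touched and sharp})=\tfrac12\,\mathbb P(b\text{ touched}).$$

Let $a_h$ and $u_h$ be the expected numbers of anchored and opened corridors at depth $2h$, summed over the trees. Each corridor has one parent, so $a_h\le u_h+a_{h+1}/2$ for $h\le D-2$. At most $q$ blocks are touched, so $a_{D-1}\le u_{D-1}+q/2$. Therefore,
$$a_0\le4q/\ell+2^{-D}q\le5q/\ell .$$
Opened roots are anchored, so (11) proves the lemma. ∎

### E.4 The modified instance

Independently of everything else, choose $i\in\{1,\dots,J\}$ uniformly, and choose $a$ uniformly among the $K$ inputs above $s_i$. There are $2^D$ distinct outputs below $a$. Let $F\subset E_0$ consist of those other than $o_i$.

Say $e\in F$ has *level* $j$ if the paths from $a$ to $o_i$ and from $a$ to $e$ separate at a state of layer $j$. There are $2^{j-1}$ outputs of level $j$ in $F$. Since the block has girth greater than $4D$, it has at most one undirected path of length at most $2D$ between $o_i$ and $e$. So the level and the separating state depend only on $e$. Exactly $2^{D-j}$ inputs lie above that state, and hence
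$$\mathbb P(e\in F)=2^{D-j}/(JK). \tag{12}$$

The *track* of an output, or of $t$, consists of the next $K$ states visited when every lane state advances. The outputs in $E_0$ lead to distinct corridors, none of them $p_0$. As relays are $K$ steps apart, their tracks and the track of $t$ are pairwise disjoint. The only relay that can lie on a track is that of the last state of its own lane.

We obtain $Q'$ from $Q$ by the following changes, all of which respect the supergraph.

1. Make every trap on the track of an output in $F$ advance deterministically.
2. For each $e\in F$ of level $j$, choose a *shortcut* $u$ uniformly among the first $2^{D-j}$ states of its track. If $u\in Z$, redirect $u$ to $\psi(a)$. Otherwise, redirect $u$ to $\psi(u)$ and $\psi(u)$ to $\psi(a)$.
3. Redirect $\psi(a)$ to $a$.

For the claim about $\|v\|_\infty$, where $J=1$, we also place a uniformly random shortcut on the track of $t$.

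**The values change.** Under $Q'$, a round from $a$ takes $D$ steps to reach an output, which is $o_i$ with probability $2^{-D}$. From an output of level $j$, the chain returns to $a$ within $2^{D-j}+3$ steps. By Wald's identity, the expected time from $a$ to $o_i$ is at most
$$2^D(D+3)+\sum_{j=1}^D2^{j-1}2^{D-j}=2^D(3D/2+3).$$
From $s_i$, the chain reaches $a$ or $o_i$ within $K+4$ steps. From $o_i$, it reaches $t$ within $K$ steps. So the hitting time $\tau$ of $t$ from $s_i$ has mean at most $10D2^D\le L/100$. It follows that $\mathbb E\alpha^\tau\ge1-\mathbb E\tau/L\ge0.99$, and
$$v'(s_i)\ge0.99\,v'(t)\ge0.495 .$$
With the extra shortcut, the same hitting time bound holds from the successor of $t$. In that case,
$$v'(t)\ge(1-\alpha)+\alpha^2v'(t)+0.99\,\alpha(1-\alpha)v'(t),$$
which gives $v'(t)\ge0.99$. By (10), in either problem no answer is within $1/10$ of the truth for both $Q$ and $Q'$.

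**The changes are rarely read.** Condition on $Q$ and on the first $q$ reads made under $Q$. By (12) and the disjointness of the tracks, a given state is a shortcut with probability at most $1/(JK)$. Since $\psi$ is injective on each copy of $V$, the same bound holds for being the relay of a shortcut, and for being $\psi(a)$. So one of these rows is read with probability at most $3q/(JK)$.

It remains to consider the removed traps, now averaging over $Q$ as well. At most $M/20$ outputs in $F$ have $2^{j-1}\le M/40$. The probability that any of them leads to a trap is at most $1/20$. By (12), every other output belongs to $F$ with probability at most $40/(JM)$. By Lemma 7 and the independence of $F$ from the run, the probability that one of their removed traps is read is at most
$$\frac{5q}{\ell M}\cdot\frac{40}{JM}=\frac{50q}{J^2M^3}\le\frac{50q}{JK}.$$
In total, a changed row is among the first $q$ reads with probability at most $1/20+53/500<1/6$.

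### E.5 Completing the proof

Run the algorithm on $Q$ and on $Q'$ with the same internal randomness, target and request. If it halts on $Q$ within $q$ reads and sees no changed row, it gives the same answer on both instances, and so errs on one of them. Each error has probability at most $1/3$. Hence it makes more than $q$ reads on $Q$ with probability at least $1-2/3-1/6=1/6$.

Removing the conditioning of Section E.2 loses a factor of at most $2$. Outside the depot there are $\ell(D+3)$ states per corridor, so a uniformly random target is a trap with probability at least $1/(2\ell(D+3))$. Therefore,
$$\mathbb E|U|\ge\frac1{24\,\ell(D+3)}\cdot\frac{JK}{500}=\Omega\!\left(\frac K{MD}\right)=\Omega\!\left(\frac{J^{1/3}K^{2/3}}D\right).$$
This is an average over $Q$, so it holds for some fixed $Q$. ∎

## Appendix F. Chernoff bounds

Let $\hat\mu$ be the average of $n$ independent $[0,1]$-valued random variables with mean $\mu$, and let $a>0$. Then
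$$\mathbb P(|\hat\mu-\mu|>a)\le2e^{-2na^2},\qquad \mathbb P(\hat\mu>2\mu+a)\le e^{-na},\qquad \mathbb P(\mu>2\hat\mu+a)\le e^{-na/2}.$$
The first is Hoeffding's inequality. The other two follow from Markov's inequality and the bound $\mathbb Ee^{\lambda n\hat\mu}\le\exp(n\mu(e^\lambda-1))$, with $\lambda=1$ and $\lambda=-1$ respectively.
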